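\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\algtext*{EndIf}
\algtext*{EndFor}
\algtext*{EndFunction}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\newcommand{\Enq}{\mathit{Enqueue}}
\newcommand{\Deq}{\mathit{Dequeue}}
\newcommand{\vr}[1]{\mathit{#1}}

\title{Crash Tolerance and Low Amortized Cost\\ for Sufficiently Relaxed Asynchronous Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baldwin, Hausman, Bakr, and Talmage implemented a linearizable $k$-Out-of-Order queue for $n$ asynchronous processes that never fail. With message delays of at most $d$, their $\Enq$ costs $2d$, and their $\Deq$ has amortized cost $2d/\lfloor k/n\rfloor$ in heavily loaded runs. We show that the same data type has a deterministic implementation tolerating $f<n/2$ crashes if $k\ge 2f+1$, and none if $k\le f$. For $k\ge 12n$, our implementation has amortized cost $O(dn/k)$ over long runs, for $\Enq$ as well as $\Deq$, plus $O(d)$ for each $\Deq$ that returns no value. The first term is optimal, and so is the second when $f\ge1$. A single instance may take $O(nd)$ time. For systems without failures, we show that the optimal amortized cost of $\Deq$ in heavily loaded runs is exactly $2d/\lceil k/(n-1)\rceil$.

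\medskip
\noindent\textbf{Keywords:} Distributed Data Structures, Relaxed Data Types, Crash Tolerance
\end{abstract}

\section{Introduction}

A queue shared among distant machines should answer quickly, and it should keep answering when some of the machines stop. A linearizable FIFO queue in an asynchronous system can promise neither. Its $\Deq$ must sometimes wait for communication. It can also solve consensus between two processes, so no deterministic implementation survives even one crash \cite{FLP85,Herlihy91}.

Baldwin, Hausman, Bakr, and Talmage \cite{BHBT25} addressed the first problem through \emph{relaxation}. In a $k$-Out-of-Order queue, $\Deq$ may return any of the $k$ oldest values, and may return $\bot$ if fewer than $k$ are present. Their main result is an asynchronous implementation for $n\le k$ processes in which, as long as the queue stays heavily loaded, each process pays one round trip, of duration $2d$, per $\lfloor k/n\rfloor$ $\Deq$ instances. Every $\Enq$ still pays a round trip. These round trips involve all processes, so one crash halts the queue. The authors name a fault-tolerant implementation as the goal of their line of work, and leave open whether one exists.

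We give such an implementation. It has the same specification and the same asymptotic amortized cost for $\Deq$, and it extends that cost to $\Enq$. All of our results concern deterministic, linearizable implementations.

Our first result is that relaxation makes crash tolerance possible. If $n>2f$ and $k\ge 2f+1$, the queue can be implemented so that every instance at a correct process returns despite $f$ crashes (Theorem~\ref{thm:basic}). The condition on $n$ is necessary, and the condition on $k$ is within a factor of two of the necessary condition $k\ge f+1$ (Theorem~\ref{thm:impossible}).

Our second and main result is that the crash-tolerant queue can be fast. If $n>2f$ and $k\ge 12n$, then any run with $m$ operation instances, of which $m_\bot$ return $\bot$, and with $\varphi\le f$ crashes has total cost
\[
O\Bigl(\bigl(\tfrac{n}{k}\,m+m_\bot+n+\varphi nk\bigr)\,d\Bigr)
\]
(Theorem~\ref{thm:main}). In a heavily loaded run $m_\bot=0$, so the cost per instance in a long run is $O(dn/k)$. The algorithm of \cite{BHBT25} costs $\Theta(d)$ per instance once $\Enq$ instances are counted. The first term of our bound is unavoidable, as is the second if $f\ge1$ (Theorem~\ref{thm:lower}).

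Crash tolerance has a price in our construction. The constants are large, one $\Deq$ can take $O(nd)$ time, and processes continually exchange messages of unbounded size. We therefore also settle the failure-free problem in the terms of \cite{BHBT25}. A simple centralized algorithm keeps the worst case at $2d$ and lowers the amortized cost of $\Deq$ in heavily loaded runs from $2d/\lfloor k/n\rfloor$ to $2d/\lceil k/(n-1)\rceil$, which is exactly optimal (Theorem~\ref{thm:exact}).

The main difficulty is that speed requires processes to reserve disjoint batches of values, while they cannot agree on who reserves which. We combine two mechanisms. A slow mechanism obtains one value at a time and always terminates. A fast mechanism follows the suggestions of a leader. No timer can reveal that a leader has crashed, so we use the amount of work the queue has done as a clock. The slow mechanism keeps this clock running under a crashed leader. Conversely, a working leader is put in doubt only once per $\Theta(k)$ units of work, which pay for the disruption.

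\subsection{Related Work}

Relaxed data types are due to Afek et al.\ \cite{AKY10} and Henzinger et al.\ \cite{HKPSS13}. Talmage and Welch \cite{TW14} introduced the technique of reserving old values for individual processes in a partially synchronous message-passing system, and proved amortized lower bounds there. Wade and Talmage \cite{WT20} reduced the space this takes, and Baldwin et al.\ \cite{BHBT25} removed the timing assumptions. None of these algorithms tolerates crashes, and we know of no later improvement on \cite{BHBT25}. We reuse the reservation technique. We also buffer insertions locally, as some relaxed priority queues in shared memory do \cite{WGTT15}.

Shavit and Taubenfeld \cite{ST16} and Talmage and Welch \cite{TW19} found that many relaxed queues have consensus number two. Such statements are sensitive to the meaning of $\bot$. If $\bot$ certifies emptiness, two processes can drain the queue and see which of them obtained a marked value. The specification in \cite{BHBT25} gives no such certificate, and our algorithms depend on this. Casta\~neda, Rajsbaum, and Raynal \cite{CRR20} avoid consensus in a different way, by letting concurrent $\Deq$ instances return the same value. We never return a value twice.

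Several ingredients of our algorithms are classical. We communicate through majorities as in \cite{ABD95}. The slow mechanism adapts the rank-based selection of renaming algorithms \cite{ABDPR90,BP89}, with priorities assigned as in the bakery algorithm \cite{Lamport74}. The closest earlier uses of such selection are the at-most-once problem \cite{KKNS09,KK13} and the unbounded selection problems of Chlebus and Kowalski \cite{CK08}, whose wait-free solution leaves up to $n(n-1)$ names unused. Those works select from a fixed list in shared memory and do not have to respect a linearizable queue order. Keeping safety independent of the leader is familiar from Paxos and the failure detector $\Omega$ \cite{Lamport98,CHT96}, although we assume no failure detector. Ordering concurrent $\Enq$ instances only after the fact goes back to Herlihy and Wing \cite{HW90}, and is central to the recent test-and-set queue of \cite{DKZ26}.

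\section{Model and Definitions}

\subsection{Asynchronous System Model}

We add crashes to the model of \cite{BHBT25}. There are $n\ge2$ deterministic processes $p_0,\dots,p_{n-1}$, which have no clocks and are connected by reliable FIFO channels. A process takes an atomic step at start-up, when its user invokes an operation, and when it receives a message. Each user has at most one invocation pending. At most $f$ processes \emph{crash}. A crashed process takes no more steps, and if it crashes during a step, any of that step's messages may go unsent. The other processes are \emph{correct}. An implementation \emph{tolerates $f$ crashes} if every run is linearizable and every invocation at a correct process receives a response.

For the analysis, processes start at time $0$, steps take no time, and a bounded interval contains finitely many steps. Every message is received within time $d$, unless its recipient has crashed by then. Processes do not know $d$. The \emph{cost} of a completed operation instance is the time from its invocation to its response, and the \emph{total cost} of a run is the sum of these costs.

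Assuming that $d$ is finite loses nothing when proving termination. Any run can be cut into finite blocks so that, for each message sent in one block, the message is received or its recipient has crashed by the end of the next. Giving block $r$ the time $r$ yields $d=1$ without changing any behavior.

\subsection{Data Type Definitions}

We use the specification of \cite{BHBT25}. Arguments of $\Enq$ are distinct. A value is \emph{unmatched} in a sequence of instances if it is enqueued there and no $\Deq$ there returns it.

\begin{definition}
A \emph{$k$-Out-of-Order queue} has operations $\Enq$ and $\Deq$. A sequence of instances is legal if each $\Deq$ either returns one of the first $k$ values unmatched in the prefix before it, or returns $\bot$ when that prefix has fewer than $k$ unmatched values.
\end{definition}

The definition allows up to $k-1$ values to be passed over forever. In our algorithms this can happen to values that a crashed process had reserved or buffered.

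A run is \emph{linearizable} \cite{HW90} if its completed instances, together with some of its pending ones, have a legal order in which an instance that returns before another is invoked comes first. A run is \emph{heavily loaded} if, from the first $\Deq$ invocation on, the completed $\Enq$ instances outnumber the invoked $\Deq$ instances by at least $k$. Our upper bounds use only the consequence that each $\Deq$ is then linearized with at least $k$ values unmatched.

\section{Crash-Tolerant Out-of-Order Queue Algorithm}\label{sec:basic}

\subsection{Description}

The algorithm has an integer parameter $b\ge0$, the batch size. We put $W=k-2nb$ and assume
\begin{equation}\label{eq:assume}
n>2f\qquad\text{and}\qquad W\ge f(b+2)+1 .
\end{equation}
For $b=0$ the second condition reads $k\ge2f+1$. The algorithm calls a local function \textsc{Hint}, which suggests a set of at most $b$ items to reserve. In this section its suggestions are arbitrary.

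\paragraph*{Records and Views}
Each process writes a sequence of \emph{records} with increasing timestamps $\vr{ts}$. It keeps an array $\vr{view}$ holding the newest record it knows from each process. Its own entry is its current record. One view \emph{dominates} another if it is at least as new in every entry. Every message carries the sender's whole view, which the recipient merges into its own on receipt.

In an \emph{exchange}, a process sends a message to all processes, itself included, and waits for $n-f$ replies to that message. Processes reply at once. Each process forever repeats a \emph{phase}, consisting of an \emph{update}, which creates a new record, followed by two exchanges. Each part begins in the step in which the previous part ends. A record becomes \emph{stable} when the first exchange of its phase ends. The record \emph{preceding} an update is the one created by the previous update of the same process.

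\paragraph*{Items and Claims}
An \emph{item} is an enqueued value with a unique key, and items are ordered lexicographically by key. We identify an item with its value. A record contains the set $\vr{pub}$ of items its process has ever published, the set $\vr{own}$ of items it has ever acquired, and the set $\vr{claim}$ of items it is now trying to acquire. To acquire an item, a process claims it in one update and checks it in the next. Acquired items wait in a local $\vr{stock}$, from which $\Deq$ returns without communication.

For a given view, $U$ is the set of items that lie in some $\vr{pub}$ set and in no $\vr{own}$ set. The \emph{rank} of an item is its position in $U$, starting at $1$. An item of $U$ is \emph{free} for $p_i$ if no other process claims it in $p_i$'s view. It is \emph{$r$-eligible} for $p_i$ if it is free, its rank is at most $W$, and at least $r$ free items are smaller.

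\paragraph*{Tickets}
A $\Deq$ that finds the stock empty waits, and takes a ticket at the next update. We write $\rho$ for the number of records in a process's view with a smaller ticket than its own, so $\rho\le n-1$. A waiting process claims a single item while leaving $\rho$ free items for the processes ahead of it. Batch claims leave $n$ free items, and so yield to every ticket.

\subsection{Pseudocode}

Algorithm~\ref{alg:basic} gives the code. The record fields are $\vr{ts}$, $\vr{pub}$, $\vr{own}$, $\vr{claim}$, and $\vr{ticket}$. Initially all sets and lists are empty, $\vr{ts}=0$, $\vr{ticket}=\infty$, and $\vr{waiting}$ is false. An enqueued value passes through the lists $\vr{new}$, $\vr{staged}$, and $\vr{sent}$. It is \emph{confirmed} when it leaves $\vr{sent}$, by which time the record that published it is stable.

\begin{algorithm}[ht]
\caption{Crash-tolerant $k$-Out-of-Order queue, code for $p_i$}\label{alg:basic}
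\begin{algorithmic}[1]
\Function{Enqueue}{$v$}
  \State append $v$ to $\vr{new}$
  \State return to the user as soon as $|\vr{new}|+|\vr{staged}|+|\vr{sent}|\le b$\label{l:enq}
\EndFunction
\Function{Dequeue}{}
  \If{$\vr{stock}\ne\emptyset$} take an item out of $\vr{stock}$ and return it to the user
  \Else{} $\vr{waiting}\gets$ true
  \EndIf
\EndFunction
\Function{Update}{} \Comment{At the start of every phase}
  \State $\vr{ts}\gets1+\max_j\vr{view}[j].\vr{ts}$
  \State add each value of $\vr{staged}$ to $\vr{pub}$, with key $(\vr{ts},i,\text{its position in }\vr{staged})$
  \State $(\vr{sent},\vr{staged},\vr{new})\gets(\vr{staged},\vr{new},\text{empty list})$
  \State $A\gets\{x\in\vr{single}:x\text{ is $\rho$-eligible}\}\cup\{x\in\vr{batch}:x\text{ is $n$-eligible}\}$
  \State add $A$ to $\vr{own}$ and to $\vr{stock}$ \Comment{Acquire $A$}
  \State $\vr{claim},\vr{single},\vr{batch}\gets\emptyset$
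  \If{$\vr{waiting}$ and $\vr{stock}\ne\emptyset$} take an item $x$ out of $\vr{stock}$; \textsc{Respond}$(x)$
  \ElsIf{$\vr{ticket}\ne\infty$ and $|U|<W$} \textsc{Respond}$(\bot)$
  \EndIf
  \If{$\vr{waiting}$}
    \If{$\vr{ticket}=\infty$} $\vr{ticket}\gets(\vr{ts},i)$
    \EndIf
    \If{$|U|\ge W$ and some item is $\rho$-eligible} $\vr{single}\gets\{\text{the smallest such item}\}$
    \EndIf
  \EndIf
  \State $G\gets\textsc{Hint}()$
  \If{$\vr{stock}=\emptyset$} $\vr{batch}\gets\{x\in G:x\text{ is $n$-eligible}\}$
  \EndIf
  \State $\vr{claim}\gets\vr{single}\cup\vr{batch}$
\EndFunction
\Function{Respond}{$x$}
  \State $\vr{waiting}\gets$ false; $\vr{ticket}\gets\infty$; return $x$ to the user
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

Fix a run. After some facts about views, we show that invocations receive responses. We then construct an order of the instances and prove that it respects real time and is legal.

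\begin{lemma}\label{lem:views}
(a) A view that holds a record $R$, or a newer record of the same process, dominates the view in which $R$ was created.
(b) If $R$ is stable before a process starts an exchange, that process holds $R$ or a newer record when the exchange ends.
\end{lemma}

\begin{proof}
Part (a) holds for the creator of $R$, whose view only grows, and is preserved when whole views are merged. For (b), since $n>2f$, some process replies both to the exchange that made $R$ stable and to the later exchange. Its later reply carries $R$ or a newer record.
\end{proof}

If an update acquires $x$, we say that $x$ was \emph{locked} in the step in which the preceding record became stable.

\begin{lemma}\label{lem:lock}
If $x$ is locked before the record preceding an update becomes stable, then $x$ is not free in that update. Consequently, no item is acquired twice.
\end{lemma}

\begin{proof}
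If the updating process locked $x$, it did so in an earlier phase and already owns $x$. Otherwise, apply Lemma~\ref{lem:views}(b) to the exchange just before the update. The view holds the record that claimed $x$, or a newer record of that process, which owns $x$. Two acquisitions of $x$ would lock it in different steps, and the one that locks later would acquire an item that is not free.
\end{proof}

Let $\Delta=4d$. The \emph{final record} of a crashed process is its newest record that ever enters the view of a correct process. In an interval without crashes, we call the processes that have not crashed \emph{live}, and likewise their views.

\begin{lemma}\label{lem:time}
A phase lasts at most $\Delta$ unless its process crashes. In an interval without crashes that starts at time $t_0$, the view of a live process at the end of an update is dominated by all live views $d$ later. From $t_0+2\Delta$ to the end of the interval, all live views hold the final record of each crashed process.
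\end{lemma}

\begin{proof}
The correct processes answer an exchange within $2d$, and each update is followed at once by a broadcast. This gives the first two claims. By $t_0+d$, live processes have received all messages sent to them by crashed processes. Take the newest record of a crashed process that a live process then holds. It is broadcast within $\Delta$ and reaches all live processes by $t_0+2d+\Delta$. No newer record of that process can ever reach them.
\end{proof}

We use Lemma~\ref{lem:time} freely below.

\begin{lemma}\label{lem:respond}
Unless its process crashes first, an $\Enq$ returns within $3\Delta$ and a $\Deq$ returns within $(2+9(n+f))\Delta$.
\end{lemma}

\begin{proof}
A value is confirmed at the third update after its invocation, which gives the bound for $\Enq$.

A waiting $\Deq$ instance $D$ gets a ticket $\theta$ within $\Delta$. After a further $d$, all newly issued tickets exceed $\theta$, and at most $n$ instances with tickets at most $\theta$ remain. We show that one of them returns in any later crash-free interval $[t_0,t_0+8\Delta]$ at whose start $D$ is pending at a live process. This suffices, since at most $f$ of any $n+f$ consecutive half-open intervals of length $9\Delta$ contain a crash.

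Let $P$ be the live process with the smallest ticket at $t_0$, and suppose its instance does not return in the interval. Then $P$ acquires nothing and finds $|U|\ge W$ at each update. Put $t_1=t_0+2\Delta$, and let $r\le f$ be the number of crashed processes whose final records have smaller tickets than $P$'s. From $t_1$ on, $P$ computes $\rho=r$, and every other live ticket holder computes $\rho\ge r+1$. Also $n\ge r+1$. So from $t_1$ on, processes other than $P$ claim and acquire only $(r+1)$-eligible items.

Let $Z$ be the finite set of items that appear in live views during the interval. Let $X$ be the set of items claimed or owned in the final records of the crashed processes, and let $K$ be the set of items locked by time $t_1$. Put $Y=Z\setminus(X\cup K)$. Let $N$ consist of the $r+1$ smallest items of $Y$, or of all of $Y$ if there are fewer.

\emph{The other processes leave $N$ alone.} Call an update in the interval \emph{late} if its preceding record became stable after $t_1$. By Lemmas~\ref{lem:lock} and~\ref{lem:time}, every item that is free in a late update lies in $Y$. Hence no item of $N$ is $(r+1)$-eligible there, and no process other than $P$ claims or acquires one. Earlier updates acquire only items of $K$. Thus no item of $N$ is owned during the interval. Every update after $t_1+\Delta$ is late, so from $t_1+2\Delta+d$ on, no live view shows a claim on $N$ by a process other than $P$.

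\emph{$P$ learns all of $N$.} An item of $K$ that was locked by a live process is acquired by $t_1+\Delta$. One that was locked by a crashed process lies in $X$, since a stable record has reached a correct process. So from $t_1+\Delta+d$ on, the set $U\setminus Y$ in $P$'s view contains only claims of crashed processes, and
\begin{equation}\label{eq:stuck}
|U\setminus Y|\le f(b+1).
\end{equation}
Take an update of $P$ at a time $u\in(t_1+2\Delta,t_1+3\Delta]$. By \eqref{eq:assume} and \eqref{eq:stuck}, it finds $|U\cap Y|\ge f+1\ge r+1$. Therefore $|N|=r+1$, and no item of $N$ exceeds the largest item in this view. Items published after $u+d$ have larger timestamps than all items in this view. So all of $N$ is published by $u+d$ and is known to $P$ by $u+2d$.

\emph{$P$ succeeds.} In each update of $P$ after $t_1+4\Delta$, the $r+1$ smallest free items are exactly $N$. By \eqref{eq:stuck}, the rank of $\max N$ is at most $r+1+f(b+1)\le W$. So $\max N$ is the smallest $r$-eligible item. Process $P$ claims it by $t_1+5\Delta$ and acquires it by $t_1+6\Delta=t_0+8\Delta$, a contradiction.
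\end{proof}

We now assign the instances points in the run. In the rest of this subsection, ``before'' and ``latest'' refer to the order of events, which also separates events that have the same real time.

\begin{construction}\label{con:order}
Give each completed $\Deq$ instance $D$ a point $\tau(D)$, and then place the $\Enq$ instances, as follows.
\begin{enumerate}
\item If $D$ returns a value in the step of its invocation, $\tau(D)$ lies just after the invocation. If it returns a value in an update, $\tau(D)$ lies just after the later of its invocation and the moment the preceding record became stable. In both cases we say that the value is \emph{removed} at $\tau(D)$.
\item Suppose $D$ returns $\bot$ in an update with view $V$. Consider the step in which the preceding record became stable, and the steps in which the items owned in $V$ were locked. Put $\tau(D)$ at the end of the latest of these steps, after any point from rule 1. Order several such points in one step arbitrarily.
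\item Let $h(D)$ be the invocation of $\Enq(y)$ if $D$ returns $y$, and let $h(D)=\tau(D)$ if $D$ returns $\bot$. Let $H(D)$ be the latest $h(D')$ with $\tau(D')\le\tau(D)$.
\item Let $D_y$ be the instance that returns $y$, if any. It is unique by Lemma~\ref{lem:lock}. Put $\Enq(y)$ at the earlier of its response and $H(D_y)$, or at whichever exists. Omit it if neither exists.
\end{enumerate}
Let $\pi$ list the instances in the order of their points. At a shared point, put any $\Deq$ first, and order the instances $\Enq(y)$ by $\tau(D_y)$.
\end{construction}

\begin{lemma}\label{lem:realtime}
The order $\pi$ respects the real-time order of non-overlapping instances.
\end{lemma}

\begin{proof}
It suffices that each point lies between the invocation and the response of its instance. This is immediate for rule 1. An instance that returns $\bot$ holds a ticket, so it was invoked before the preceding record was created, and all the steps named in rule 2 precede its response. For rule 4, $H(D_y)$ is no earlier than $h(D_y)$, the invocation of $\Enq(y)$.
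\end{proof}

\begin{lemma}\label{lem:count}
For each completed $\Deq$ instance $D$, at most $k-1$ values have an $\Enq$ that returns before $H(D)$ and are not removed before $\tau(D)$.
\end{lemma}

\begin{proof}
Removed values stay removed, so it suffices to prove this with $h(D)$ in place of $H(D)$. At the end of every step, each process has
\begin{itemize}
\item[(i)] at most $b$ unconfirmed values whose $\Enq$ has returned, and
\item[(ii)] at most $b$ items that it has locked and that are not removed.
\end{itemize}
Line~\ref{l:enq} gives (i). For (ii), a process makes claims only when its stock is empty, so these items all come from one phase. If that phase locks $b+1$ items, one of them is a single claim. A $\Deq$ was then already waiting, and rule 1 removes one of the items in the step in which they are locked.

Suppose $D$ returns $y$. Let $V$ be the view of the update that made the successful claim on $y$. That update precedes $\tau(D)$. Among the values whose $\Enq$ returned before $h(D)$, at most $nb$ were unconfirmed at $h(D)$, by (i). Let $x$ be any of the others. A whole phase passes between $h(D)$ and the publication of $y$, so by Lemma~\ref{lem:views}(b) the publisher of $y$ knew $x$. Hence $x<y$, and $x$ appears in $V$ by Lemma~\ref{lem:views}(a). At most $W-1$ such items lie in the set $U$ of $V$, because $y$ has rank at most $W$. The rest are owned in $V$, hence locked, and by (ii) at most $nb$ of them are not yet removed. The total is at most $nb+(W-1)+nb=k-1$.

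Suppose $D$ returns $\bot$ with view $V$. In the step chosen by rule 2, some process begins the second exchange of a phase. The view it has when that exchange ends is dominated by $V$. Indeed, either this is the exchange just before $D$ returns, or $V$ shows an acquisition made right after it and Lemma~\ref{lem:views}(a) applies. By Lemma~\ref{lem:views}(b), $V$ therefore contains every value confirmed before $\tau(D)$. At most $W-1$ of these lie in $U$. The others are owned in $V$, so they are locked by $\tau(D)$. Applying (i) and (ii) at $\tau(D)$ again gives at most $k-1$ values.
\end{proof}

\begin{lemma}\label{lem:legal}
The order $\pi$ is legal for a $k$-Out-of-Order queue.
\end{lemma}

\begin{proof}
Suppose $D$ returns $y$. Every instance $D'$ has $h(D')\le\tau(D')$, and the inequality is strict for $D$, because $y$ is published before it is locked. So $H(D)<\tau(D)$, and $\Enq(y)$ precedes $D$ in $\pi$. No other instance returns $y$.

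Let $x$ be unmatched just before $D$, with $\Enq(x)$ before $\Enq(y)$. The point of $\Enq(x)$ is then no later than $H(D)$. If $D_x$ exists, it follows $D$, so $H(D_x)\ge H(D)$. Were $\Enq(x)$ placed at $H(D_x)$, both $\Enq$ instances would have the point $H(D)$, and the tie would put $y$ first. So $\Enq(x)$ is placed at its response, which precedes $H(D)$. Lemma~\ref{lem:count} allows at most $k-1$ such values $x$.

Suppose $D$ returns $\bot$, so that $H(D)=\tau(D)$. If $x$ is unmatched just before $D$, the point of $\Enq(x)$ is strictly earlier than $H(D)$, and $H(D)\le H(D_x)$ if $D_x$ exists. So this point is the response of $\Enq(x)$, and Lemma~\ref{lem:count} again allows at most $k-1$ such values.
\end{proof}

\begin{theorem}\label{thm:basic}
Under condition \eqref{eq:assume}, and for any \textsc{Hint} function returning at most $b$ items, Algorithm~\ref{alg:basic} implements a $k$-Out-of-Order queue and tolerates $f$ crashes. In particular, such an implementation exists whenever $n>2f$ and $k\ge2f+1$.
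\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:respond}, \ref{lem:realtime}, and~\ref{lem:legal}. For the second statement take $b=0$.
\end{proof}

\subsection{Complexity}

By Lemma~\ref{lem:respond}, an $\Enq$ costs at most $12d$ and a $\Deq$ costs $O(nd)$. Buffering already makes $\Enq$ cheap on average.

\begin{lemma}\label{lem:enq}
If a run has $m_E$ completed $\Enq$ instances, their total cost is at most $12d\,m_E/(b+1)$.
\end{lemma}

\begin{proof}
Number the $c$ completed instances at one process in order. The first $b$ return at once. Instance $j>b$ returns at once or by the time value $j-b$ is confirmed, which is within $3\Delta$ of invocation $j-b$. Divide the instances after the first $b$ into consecutive groups of $b+1$, the last possibly shorter. There are at most $c/(b+1)$ groups. If $j$ is the last instance of positive cost in a group, all of the group's waiting lies between invocation $j-b$ and response $j$. So each group costs at most $3\Delta$.
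\end{proof}

\section{Fast Crash-Tolerant Out-of-Order Queues}\label{sec:fast}

\subsection{Description}

We now assume $n>2f$ and $k\ge12n$, and set
\[
b=\lfloor k/(12n)\rfloor,\qquad Q=nb,\qquad\text{so that}\quad W\ge10Q .
\]
We will choose hints so that a process with an empty stock usually acquires $b$ items in $O(d)$ time.

\paragraph*{Requests and Offers}
A process with an empty stock opens a \emph{request}, tagged with its timestamp. Every process keeps in its record a table of \emph{offers}, which are disjoint sets of $b$ items proposed for the open requests it knows about. Offers skip the first $5Q$ items of $U$, where single claims are made. A requester \emph{uses} its leader's offer as its hint. At its next update it \emph{checks} the resulting claims and closes the request, whatever the outcome.

\paragraph*{Epochs and Leaders}
Each record counts in a field $\vr{bots}$ the times its process has returned $\bot$. The \emph{work} of a view is
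\[
\sum_j\bigl(|\vr{view}[j].\vr{pub}|+|\vr{view}[j].\vr{own}|+\vr{view}[j].\vr{bots}\bigr),
\]
and a record's \emph{epoch} is the work of the view that created it, divided by $Q$ and rounded down. A process takes as its leader the lowest-numbered process whose record shows the same epoch as its own. A crashed process thus drops out of consideration as soon as the epoch passes that of its final record.

\subsection{Algorithm}

Algorithm~\ref{alg:fast} extends Algorithm~\ref{alg:basic}. Records gain the fields $\vr{bots}$, $\vr{epoch}$, and $\vr{req}$, initially $0$, and an initially empty table $\vr{offer}$. The local flag $\vr{used}$ is initially false. \textsc{Respond}$(\bot)$ increments $\vr{bots}$, and \textsc{Update} ends by calling \textsc{MakeOffers}.

\begin{algorithm}[ht]
\caption{Hints and offers, code for $p_i$}\label{alg:fast}
\begin{algorithmic}[1]
\Function{Hint}{}
  \State $\vr{epoch}\gets\lfloor(\text{work of }\vr{view})/Q\rfloor$
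  \If{$\vr{used}$} $\vr{req}\gets0$; $\vr{used}\gets$ false \Comment{Close the request}
  \EndIf
  \If{$\vr{stock}=\emptyset$ and $\vr{req}=0$} $\vr{req}\gets\vr{ts}$ \Comment{Open a request}
  \EndIf
  \State $\ell\gets\min\{j:\vr{view}[j].\vr{epoch}=\vr{epoch}\}$
  \If{$\vr{view}[\ell].\vr{offer}[i]=(\vr{req},G)$ for some $G$} $\vr{used}\gets$ true; \Return $G$
  \EndIf
  \State \Return $\emptyset$
\EndFunction
\Function{MakeOffers}{}
  \State delete each $\vr{offer}[j]$ whose tag differs from $\vr{view}[j].\vr{req}$
  \For{each $j$ with $\vr{view}[j].\vr{req}\ne0$ and no $\vr{offer}[j]$}
    \State $C\gets$ the items of rank above $5Q$ in no claim in $\vr{view}$ and in no offer of $p_i$
    \If{$|C|\ge b$} $\vr{offer}[j]\gets(\vr{view}[j].\vr{req},\text{ the $b$ smallest items of }C)$
    \EndIf
  \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

The new code affects Algorithm~\ref{alg:basic} only through hints of at most $b$ items. Since $W\ge10nb\ge f(b+2)+1$, Theorem~\ref{thm:basic} and the lemmas of Section~\ref{sec:basic} apply. Correctness therefore does not depend on processes agreeing on a leader.

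\subsection{Complexity}

We begin with three observations about the code. A view shows at most $n(b+1)\le2Q$ claimed items, and a table of offers holds at most $Q$ items.
\begin{itemize}
\item[(O1)] When a single claim is made, its rank is at most $n+2Q\le3Q$.
\item[(O2)] When an offer is made, its items have ranks in $(5Q,8Q]$. If $|U|\ge8Q$, then \textsc{MakeOffers} leaves an offer for every request open in the view.
\item[(O3)] The records that show a given request are consecutive. A process makes at most one offer for that request, and keeps it until it sees the request closed.
\end{itemize}

Fix a correct process $p_*$. A \emph{window} is an interval $[t_0,t_0+18\Delta]$ with $t_0\ge0$. It is \emph{quiet} if it contains no crash and no change of $p_*$'s epoch. That epoch is then the epoch of the window. An epoch is \emph{spoiled} if it is the epoch of the final record of a process that crashes in the run. A quiet window is \emph{good} if its epoch is not spoiled. The \emph{core views} of a window are the views that processes have during their updates in $[t_0+2\Delta,t_0+16\Delta]$.

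\begin{lemma}\label{lem:good}
In a good window, the sets $U$ of any two core views differ in fewer than $2Q$ items. All updates in $[t_0+4\Delta,t_0+16\Delta]$ choose the lowest-numbered live process as leader.
\end{lemma}

\begin{proof}
Let $e$ be the epoch of the window, and let $V_0$ be the view in which $p_*$ created the record it has at $t_0$. Every core view dominates $V_0$, whose work is at least $eQ$. Every core view also reaches $p_*$ before a later update of $p_*$ in the window, so its work is less than $(e+1)Q$. Each item that enters or leaves $U$ adds to the work. So the set $U$ of a core view differs from that of $V_0$ in fewer than $Q$ items, which gives the first claim.

It also follows that all updates in $[t_0+2\Delta,t_0+16\Delta]$ compute epoch $e$. From $t_0+4\Delta$ to $t_0+16\Delta$, every live view therefore shows epoch $e$ for each live process. For each crashed process it shows the final record, whose epoch is not $e$.
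\end{proof}

\begin{lemma}\label{lem:offer}
If $p_i$ checks an offer during $[t_0+10\Delta,t_0+16\Delta]$ in a good window, it acquires all $b$ items of that offer.
\end{lemma}

\begin{proof}
Let $G$ be the offered set. It was used no earlier than $t_0+9\Delta$, so it came from the common leader $p_\ell$ of Lemma~\ref{lem:good}. It was made after $t_0+6\Delta$, since otherwise, by (O3), $p_i$ would have received and used it by $t_0+7\Delta+d$. Let $V_\ell$ be the core view in which it was made. Every entry of $V_\ell$ for a live process was created after $t_0+4\Delta$, and the other entries are final records. No item of $G$ is claimed or owned in $V_\ell$.

Let $R$ be a record of a live process $p_j$ that is newer than $V_\ell[j]$ and is created before the check. We show that $R$ claims no item of $G$, unless $R$ is the record in which $p_i$ uses the offer. The record $R$ is created in a core view, with leader $p_\ell$. By (O2) and Lemma~\ref{lem:good}, any item of $G$ in that view's $U$ has rank above $3Q$. By (O1), it is not a single claim.

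A batch claim in $R$ comes from an offer $G'$ of $p_\ell$ for the request shown in $R$. If $j=i$, this is the offer $G$ itself, by (O3). So let $j\ne i$.
\begin{itemize}
\item Suppose $G'$ was made before $G$. Then $V_\ell[j]$ lies between two records showing that request of $p_j$, so it shows the request too. Hence $G'$ was still in the table when $G$ was made.
\item Suppose $G'$ was made after $G$. It was made before the check, so $p_i$'s request was still open and $G$ was still in the table.
\end{itemize}
In both cases $G'\cap G=\emptyset$.

The views of $p_i$ at the use and at the check dominate $V_\ell$, by Lemma~\ref{lem:views}(a). An item can become owned only after it is claimed, so all of $G$ is free in both views. By (O2) and Lemma~\ref{lem:good}, each item of $G$ has rank at most $10Q\le W$ in them, with at least $3Q$ smaller items in $U$. At most $2Q$ of those are claimed, which leaves at least $Q\ge n$ free. So all of $G$ is $n$-eligible at both updates.
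\end{proof}

\begin{lemma}\label{lem:pay}
If a $\Deq$ is waiting at a live process $p_i$ at some moment of $[t_0+10\Delta,t_0+11\Delta)$ in a good window, then within the window $p_i$ either returns $\bot$ or acquires at least $b$ items in one update.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:offer}, we may assume that $p_i$ checks no offer during $[t_0+10\Delta,t_0+16\Delta]$. An item acquired through a single claim is returned at once, so $p_i$'s stock stays empty. Thus $p_i$ has a request open by $t_0+12\Delta$, and this request stays open until $t_0+16\Delta$.

Suppose some core view has $|U|\ge W$. Then all core views have $|U|\ge8Q$. By (O2), the leader has an offer for the request by $t_0+13\Delta+d$. Process $p_i$ uses it by $t_0+14\Delta+2d$ and checks it before $t_0+16\Delta$, contrary to our assumption. So all core views have $|U|<W$, and no single claims are made in them. The waiting instance then returns $\bot$ within two updates.
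\end{proof}

\begin{theorem}\label{thm:main}
Let $n>2f$ and $k\ge12n$. Algorithms~\ref{alg:basic} and~\ref{alg:fast} implement a $k$-Out-of-Order queue and tolerate $f$ crashes. In a run with $m$ invocations, $m_\bot$ responses of $\bot$, and $\varphi\le f$ crashes, the total cost of all $\Enq$ and $\Deq$ instances is
\[
O\Bigl(\bigl(\tfrac{n}{k}\,m+m_\bot+n+\varphi nk\bigr)\,d\Bigr),
\]
with an absolute implied constant.
\end{theorem}

\begin{proof}
Correctness was shown above. Since $b\ge k/(24n)$, Lemma~\ref{lem:enq} accounts for $\Enq$.

Divide time into \emph{slots} $[s\Delta,(s+1)\Delta)$. For $s\ge10$, the window of slot $s$ is $[(s-10)\Delta,(s+8)\Delta]$. Each moment lies in at most $19$ of these windows. Call a pair $(i,s)$ \emph{busy} if a $\Deq$ at $p_i$ that eventually completes is waiting at some moment of slot $s$. Instances at one process do not overlap, so the total cost of $\Deq$ is at most $\Delta$ times the number of busy pairs.

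Every acquired item has been returned or is in a stock, and a stock holds at most $b$ items between steps. Hence at most $m+Q$ items are acquired, and no view has work above $m+Q$. We count three kinds of busy pair.

\emph{Slots without a quiet window.} The epoch of $p_*$ changes at most $m/Q+1$ times. So there are $O(1+\varphi+m/Q)$ such slots, including the first ten. They give $O(n+n\varphi+m/b)$ busy pairs.

\emph{Slots with a good window.} By Lemma~\ref{lem:pay}, we can charge $(i,s)$ to a response of $\bot$, or to an update acquiring at least $b$ items, at $p_i$ within the window. There are at most $m_\bot+(m+Q)/b$ such events, and each is charged at most $19$ times. This gives $O(m_\bot+m/b+n)$ busy pairs.

\emph{Slots with a quiet window of spoiled epoch.} At most $\varphi$ epochs are spoiled. Fix one, say $e$, and consider the completed instances that wait during slots whose windows are quiet with epoch $e$. Let $s_1$ and $s_2$ be the first and last such slots in which one of them waits. Set aside the last of these instances at each process. Each remaining instance returns between the start of $s_1$ and the end of $s_2$, in an update that adds to the work, either by acquiring an item or by returning $\bot$. Its process survives that step, so $p_*$ counts this work before the window of $s_2$ ends. The record that $p_*$ has at the start of the window of $s_1$ counts none of this work and already has epoch $e$. Hence fewer than $Q$ instances remain, and there are fewer than $Q+n$ in all. By Lemma~\ref{lem:respond}, each waits during $O(n)$ slots. All spoiled epochs together give $O(\varphi nQ)=O(\varphi nk)$ busy pairs.

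Adding the three counts and multiplying by $\Delta=4d$ proves the bound.
\end{proof}

\begin{corollary}
Let $n>2f$ and $k\ge12n$. In every heavily loaded run with $\varphi\le f$ crashes and $m\ge k+\varphi k^2$ invocations, the total cost is $O(dn/k)$ per invocation.
\end{corollary}

\section{Lower Bounds and the Failure-Free Optimum}

\subsection{Resilience}

In \emph{$k$-set agreement}, every correct process decides on the input of some process, and at most $k$ distinct values are decided. This is impossible for $n>k$ deterministic asynchronous processes if $k$ of them may crash, whether they use messages or registers \cite{BG93,HS99,SZ00}. The reduction below is in the spirit of the reduction of set agreement to adaptive renaming in \cite{GMRT09}.

\begin{theorem}\label{thm:impossible}
If an implementation of a $k$-Out-of-Order queue tolerates $f$ crashes, then $n>2f$ and $k>f$.
\end{theorem}

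\begin{proof}
If $n\le2f$, split the processes into two nonempty groups of size at most $f$ and delay all messages between them. Each group must proceed as though the other had crashed. Let one group complete $k$ $\Enq$ instances. A later $\Deq$ in the other group returns $\bot$, which is illegal.

Now suppose $n>2f$ and $k\le f$. Atomic registers can then be implemented \cite{ABD95}, and we solve $k$-set agreement. Start the queue from a fixed configuration, reached without crashes, in which exactly $k$ $\Enq$ instances have been invoked and completed. Messages in transit there are sent at start-up.

Arrange $p_0,\dots,p_k$ in a cycle. Each of them writes its input to a register and then reads its successor's register. If it finds an input there, it performs one $\Deq$, and if that returns a value, it decides its successor's input. In all other cases it decides its own input. It then broadcasts its decision, and processes outside the cycle adopt the first decision they receive. With at most $k$ crashes, all correct processes decide.

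More than $k$ values can be decided only if all $k+1$ processes on the cycle decide. In that case, the last one to finish writing finds an input, so some $\Deq$ occurs. The first $\Deq$ in the linearization returns a value, and at most $k$ of them do. So some, but not all, processes on the cycle take their successor's input. One of them therefore has a successor that keeps its own input. These two decide the same value, so at most $k$ values are decided.
\end{proof}

\subsection{Amortized Cost}

Let $L=\lceil k/(n-1)\rceil$. Part (a) below is an asynchronous counterpart of the amortized lower bounds of Talmage and Welch \cite{TW14}, with the exact constant. Both parts allow arbitrary background communication.

\begin{theorem}\label{thm:lower}
Consider any deterministic implementation of a $k$-Out-of-Order queue and any integer $g\ge1$.
\begin{itemize}
\item[(a)] There is a heavily loaded, crash-free run with $gL+k$ $\Enq$ instances and $gL$ $\Deq$ instances in which the $\Deq$ instances cost at least $2dg$ in total.
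\item[(b)] If the implementation tolerates one crash, there is a crash-free run of $g$ $\Deq$ instances, each of which returns $\bot$ and costs at least $2d$.
\end{itemize}
\end{theorem}

\begin{proof}
Let every message take exactly $d$, and let users invoke only at multiples of $d$. A \emph{cut} is a configuration at such a time $t$ in which no instance is pending and all messages due at $t$ have been received. Suppose that from a cut only $p_i$ invokes operations, each as soon as the previous one returns, and that it finishes before $t+2d$. The other processes take no step before $t+d$, so $p_i$ has received only its own messages and those in transit at the cut. Its steps alone thus form a possible continuation from the cut, which we call a \emph{solo extension}.

For (a), let $p_0$ enqueue $gL+k$ values one after another. This fixes their order in every linearization. We then perform $g$ stages, each starting at a cut. In each stage, we claim that some process needs at least $2d$ for $L$ consecutive $\Deq$ instances. We let it perform them and continue to the next cut.

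If the claim fails, every $p_i$ has a solo extension returning a set $S_i$ of $L$ values, as the load is too heavy for $\bot$. These extensions can be run one after another in an asynchronous run, so the sets $S_i$ are disjoint. Let $y\in S_i$ be the last-enqueued value in their union. When $p_i$ returns $y$ in its own solo extension, the $(n-1)L\ge k$ values of the other sets are older than $y$ and unmatched. This is illegal.

For (b), let $p_1$ perform $g$ $\Deq$ instances, each from a cut, with no $\Enq$ at all. If one costs less than $2d$, it gives a solo extension that returns $\bot$. From the same cut, suspend $p_1$ and let $p_0$ enqueue $k$ values. These instances complete, because $p_1$ might have crashed. Now append the solo extension. It returns $\bot$ with $k$ values unmatched, which is illegal.
\end{proof}

For $k\ge n$ we have $L\le3k/n$, so part (a) gives long runs of total cost $\Omega(dnm/k)$. Part (b) gives runs of total cost $\Omega(d\,m_\bot)$. These match the first two terms of Theorem~\ref{thm:main}.

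Without failures, part (a) is tight even in its constant. The matching algorithm applies the reservations of \cite{TW14} to a centralized queue \cite{Lynch96}, so unlike that of \cite{BHBT25} it does not replicate data.

\begin{theorem}\label{thm:exact}
For $f=0$ and every $k\ge1$, there is an implementation in which every instance costs at most $2d$, and the $\Deq$ instances of a heavily loaded run, $m_i$ of them at $p_i$, cost at most $2d\sum_{i=1}^{n-1}\lceil m_i/L\rceil$ in total. Hence the optimal amortized cost of $\Deq$ over long heavily loaded runs without failures is exactly $2d/L$.
\end{theorem}

\begin{proof}
Process $p_0$ keeps a FIFO list and applies its own instances to it directly. Any other process performs an $\Enq$ by a round trip to $p_0$. It answers a $\Deq$ from a local stock if it can. Otherwise it asks $p_0$, which takes the first $L$ values off the list, or all of them if there are fewer, and sends them back. The requester returns the first and stocks the rest, or returns $\bot$ if there are none.

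Linearize an instance that involves the list at the step of $p_0$ that serves it, and any other instance at its own step. At every point, at most $(n-1)(L-1)\le k-1$ unmatched values are outside the list, and they are older than all values in it. A $\Deq$ returns one of them, or the head of the list, or $\bot$ when the list is empty. Each choice is legal.

When $p_0$ serves a request, the requester holds no values. In a heavily loaded run, the list then has at least $k-(n-2)(L-1)\ge L$ values. So each process other than $p_0$ pays one round trip per $L$ instances. Theorem~\ref{thm:lower}(a) gives the matching lower bound.
\end{proof}

Since $L\ge\lfloor k/n\rfloor+1$, this amortized cost is strictly below that of \cite{BHBT25} for all $k\ge n$.

\section{Conclusion}

A $k$-Out-of-Order queue can tolerate a minority of $f$ crashes, deterministically and without timing assumptions, once $k\ge2f+1$. Once $k\ge12n$, both of its operations can have the optimal amortized cost $\Theta(dn/k)$ over long heavily loaded runs. In that range, crashes change the amortized cost by at most a constant factor.

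Several questions remain. We have not determined whether an implementation exists for $f<k\le2f$. For $2f+1\le k<12n$, our only bound on a crash-tolerant $\Deq$ is $O(nd)$. We also do not know whether the amortized bound is compatible with an $O(d)$ worst case in the presence of crashes, or how far the cost of $O(nkd)$ per crash can be reduced. A practical version would further need to bound its messages and fall silent when the queue is idle.

\end{document}
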